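# Separating Graph Attention from Edge Directions: Sharp Speed Limits for Non-Amplifying Networks on Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging on an undirected lattice is a diffusion: $L$ layers carry information over a distance of order $\sqrt L$. Edge directions turn it into a flow with range of order $L$. Graph attention also weights the two directions of an edge differently, so it might create such a flow by itself. We determine how far it can go. We study multi-head attention networks of any width whose scores depend only on node features and whose update maps do not amplify. The inputs, the regularity constants of the scores and the number of heads are bounded independently of depth. For smooth scores, such as dot products, we prove that changing all inputs at distance at least $r$ from a node changes its output by at most $Ce^{-cr^2/L}$. This holds on every bounded-degree graph with volume doubling and a Poincaré inequality. For Lipschitz scores, the largest range on $\mathbb Z^n$ and on the triangular lattice has order $L^{3/4}$. A two-head Graph Attention Network with fixed weights attains it by using the kink of its LeakyReLU. On these lattices, the depth needed to reach distance $r$ is therefore of order $r^2$ for smooth attention, $r^{4/3}$ for Lipschitz attention, and $r$ for edge directions. If layers may amplify by $1+\eta$ and features stay bounded, the largest speed of smooth attention there has order $\sqrt\eta$.

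## 1 Introduction

Graph Neural Networks (GNNs) that average over undirected edges spread information by diffusion, which makes long-range tasks expensive in depth. Pahng & Hormoz (2025) proposed to replace diffusion with flow by learning a continuous direction for each edge. On a triangular lattice, their Continuous Edge Direction (CoED) GNN keeps improving with depth, while a Graph Attention Network (GAT) (Veličković et al., 2018) saturates. They attribute the gap to the fact that attention must compute its edge weights from node features, and illustrate this on a ring whose features carry no directional information.

That example leaves the main question open. Features can be highly informative, for instance when they include positional encodings. Attention can then bias every edge in the same direction, and it can use different parameters in every layer. Can it sustain a flow? Standard sensitivity bounds do not decide this, since they lose a constant factor per layer and so allow a range proportional to depth.

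The key observation is that attention uses up the differences it steers by. A node can prefer one neighbor to another only to the extent that their features differ, and aggregation shrinks those differences. Unless the update maps amplify, the network has a bounded budget for steering, however deep it is.

The budget alone does not bound the range. A distant input also changes the attention weights, and this feedback can amplify a very weak signal. Its strength depends on the regularity of the scores and on the geometry of the graph. With smooth scores on a lattice, it is too weak to improve on diffusion. With a kink in the score, it can amplify by $e^{c\sqrt L}$, which is enough to recover the Gaussian tail of a signal from distance $L^{3/4}$.

All results concern bounded features, a fixed number of heads, and scores whose regularity constants do not grow with depth. The contributions are as follows:

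- We prove a Gaussian bound on the influence of distant inputs for non-amplifying attention with smooth scores, on bounded-degree graphs with volume doubling and a Poincaré inequality. It applies to the full nonlinear network and does not depend on width (Theorem 1).
- For non-amplifying attention with Lipschitz scores, we prove a sublinear range on the same graphs and a range of $O(L^{3/4})$ on abelian lattices. A fixed GAT attains this order on $\mathbb Z^n$ and the triangular lattice (Theorems 2 and 3).
- On these last lattices, the best speed of smooth attention with gain $1+\eta$ per layer has order $\sqrt\eta$, whereas edge directions achieve constant speed with no gain. We also show that polynomial volume growth cannot replace the geometric assumption (Section 5).

## 2 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph of bounded degree, finite or countable. Write $d(i,j)$ for graph distance, $B(i,\rho)$ for the closed ball, and $V(i,\rho)=|B(i,\rho)|$. The set $\mathcal N[i]$ consists of $i$ and its neighbors. Fix $\tau\in(0,1]$. Let $\mathbf P$ be the transition matrix of the walk that stays put with probability $1-\tau$ and otherwise moves to a uniform element of $\mathcal N[i]$. Vector norms are Euclidean.

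We call $\mathcal G$ a **mesh** if there is a constant $C$ such that, for all $i$, all $\rho>0$ and all $\varphi:\mathcal V\to\mathbb R$,
$$
V(i,2\rho)\le CV(i,\rho),\qquad
\sum_{j\in B(i,\rho)}|\varphi_j-\bar\varphi|^2\le C\rho^2\sum_{\substack{j,k\in B(i,2\rho)\\ j\sim k}}|\varphi_j-\varphi_k|^2, \tag{1}
$$
where $\bar\varphi$ is the mean over $B(i,\rho)$. These are volume doubling and the Poincaré inequality. Examples include rings, grids, tori, and bounded-degree graphs quasi-isometric to $\mathbb Z^n$ (see Barlow, 2017).

By the theorem of Delmotte (1999), on a mesh and for $k\ge\max(1,d(i,j))$,
$$
\frac{c}{V(i,\sqrt k)}e^{-Cd(i,j)^2/k}\le(\mathbf P^k)_{ij}\le\frac{C}{V(i,\sqrt k)}e^{-cd(i,j)^2/k}. \tag{2}
$$
For a finite mesh, apply that theorem to the product of the walk with a lazy walk on $\mathbb Z$. Summing over annuli and using doubling gives
$$
\sum_{j:\,d(i,j)\ge r}(\mathbf P^k)_{ij}\le Ce^{-cr^2/k}. \tag{3}
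$$

A **lattice** is a mesh that is a Cayley graph of an abelian group. The **standard lattices** are $\mathbb Z^n$, $n\ge1$, and the triangular lattice, viewed as $\mathbb Z^2$ with generators $\pm(1,0),\pm(0,1),\pm(1,1)$. On these, let $\chi$ be the first coordinate. Let $p_k$ be the fraction of $j\in\mathcal N[i]$ with $\chi(j)-\chi(i)=k$. Then $p_{-1}=p_1>0$ and $p_0\ge1/3$.

For a network of depth $L$, the **influence from distance $r$** is
$$
\mathcal I(r)=\sup\big|\mathbf f_i^{(L)}-\tilde{\mathbf f}_i^{(L)}\big|.
$$
The supremum is over nodes $i$ and pairs of admissible inputs that agree at every $j$ with $d(i,j)<r$. By *range* we mean the largest distance at which the influence exceeds a small fixed constant, and by *speed* the range per layer as $L\to\infty$.

## 3 Formulation of Speed Limits for Attention Networks

### 3.1 Attention layers and their gain

A feature vector $\mathbf f_i=(\mathbf f_{i,1},\dots,\mathbf f_{i,H})$ has one block per head. The blocks may have any dimensions. Layer $l$ computes
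$$
\alpha_{ij,h}=\operatorname*{softmax}_{j\in\mathcal N[i]}\,s_h^{(l)}\big(\mathbf f_i^{(l-1)},\mathbf f_j^{(l-1)}\big),\qquad
\mathbf m_{i,h}=\sum_{j\in\mathcal N[i]}\alpha_{ij,h}\mathbf f_{j,h}^{(l-1)},\qquad
\mathbf f_i^{(l)}=\phi^{(l)}\big(\mathbf f_i^{(l-1)},\mathbf m_i\big).
$$
Every score may read all heads. The update $\phi^{(l)}$ contains the activation, bias, skip connection and value matrices. Scores and updates are shared across nodes but may differ between layers. We make three assumptions.

**(A1) Gain $1+\eta$, where $0\le\eta\le1$.** For each layer there is a doubly stochastic $H\times H$ matrix $\mathbf M$ such that
$$
|\phi(x,y)_h-\phi(x',y')_h|\le(1+\eta)\sum_g M_{hg}\big[(1-\tau)|x_g-x'_g|+\tau|y_g-y'_g|\big].
$$

**(A2) Bounded features.** There are sets $\mathcal B^{(l)}$, each a product of $H$ convex sets of diameter at most $2$, such that $\phi^{(l)}$ maps $\mathcal B^{(l-1)}\times\mathcal B^{(l-1)}$ into $\mathcal B^{(l)}$. Admissible inputs take values in $\mathcal B^{(0)}$.

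**(A3) Lipschitz scores.** Each $s_h^{(l)}$ is $\beta$-Lipschitz on $\mathcal B^{(l-1)}\times\mathcal B^{(l-1)}$. The scores are **smooth** if their gradients are also $\beta$-Lipschitz there.

We call the network **non-amplifying** if $\eta=0$. In that case (A2) is automatic for input blocks of norm at most one: take unit balls around the features produced by the zero input.

For one head and a 1-Lipschitz activation $\sigma$, the update $\sigma(\mathbf W_{\rm self}\mathbf f+\mathbf W\mathbf m+\mathbf b)$ is non-amplifying if $\|\mathbf W_{\rm self}\|\le1-\tau$ and $\|\mathbf W\|\le\tau$. For concatenated heads without a skip connection, it suffices that the matrix of block operator norms of $\mathbf W$ has row and column sums at most one.

Dot-product scores with bounded matrices and bounded features are smooth. The scores of GAT and GATv2 (Brody et al., 2022) with bounded weight norms are Lipschitz.

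Throughout, $C$ and $c$ are positive constants depending only on $\beta$, $H$, $\tau$, the degree bound and the constant in (1). They do not depend on the width, the depth, the number of nodes, the input or $\eta$.

### 3.2 Smooth scores give diffusion

**Theorem 1.** *On a mesh, every network satisfying (A1)–(A3) with smooth scores has*
$$
\mathcal I(r)\le C\exp\big(C\eta L-cr^2/L\big)\qquad\text{for all } r>0,\ L\ge1.
$$

Thus a non-amplifying network has range $O(\sqrt L)$, as plain averaging does. With gain $1+\eta$ its speed is $O(\sqrt\eta)$. Section 5 shows that both orders are attained.

The proof occupies Appendices A–C. We first show that the squared local differences of the features have bounded expected sum along the undirected walk. On a mesh, this forces the sum to be small over any window that is short compared with the number of layers already applied. With smooth scores, the feedback through the attention weights is controlled by these same squared differences. A perturbation therefore gains only a constant factor each time the depth doubles.

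### 3.3 Lipschitz scores give the exponent 3/4

**Theorem 2.** *On a mesh, there is a constant $a\in(0,1]$, depending on the same parameters as $C$, such that every network satisfying (A1)–(A3) has*
$$
\mathcal I(r)\le C\exp\big(CL(\eta+1/L)^{a/2}-cr^2/L\big)\qquad\text{for all } r>0,\ L\ge1.
$$
*On a lattice one can take $a=1$. In particular, a non-amplifying network on a lattice has $\mathcal I(r)\le C\exp(C\sqrt L-cr^2/L)$.*

The term $\sqrt L$ is necessary. Let $\psi(x)=\max(x,\lambda x)$ be the LeakyReLU with slope $\lambda\in[0,1)$. Take two scalar heads, $\mathbf f_i=(u_i,v_i)\in[0,1]^2$, and use in every layer
$$
s_1(\mathbf f_i,\mathbf f_j)=\psi(u_j-u_i),\qquad s_2(\mathbf f_i,\mathbf f_j)=\psi(v_j-u_i),\qquad \phi(\mathbf f,\mathbf m)=\mathbf m. \tag{4}
$$
This network satisfies (A1)–(A3) with $\eta=0$, $\tau=1$ and $\beta=\sqrt2$. It can be written as an ordinary GAT. The second head then carries an extra copy of $u$ whose output is discarded, and a ReLU or ELU activation acts as the identity.

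**Theorem 3.** *On a standard lattice there is $c>0$, depending only on the lattice and $\lambda$, such that the network (4) has $\mathcal I(cL^{3/4})\ge c$ for all sufficiently large $L$.*

Theorem 2 is proved in Appendix C and Theorem 3 in Appendix D. The idea of the latter is to give both heads the same ramp, of slope about $L^{-1/2}$, around the receiving node. The ramp survives for $L$ layers, and it places the uphill and downhill neighbors on opposite sides of the kink. A small excess of $v$ over $u$ then shifts the second head's attention uphill, which multiplies the excess by $1+cL^{-1/2}$ per layer. The total factor $e^{c\sqrt L}$ compensates the diffusive loss $e^{-Cr^2/L}$ up to $r$ of order $L^{3/4}$.

By Theorem 1, replacing $\psi$ with any fixed smooth function reduces the range of this network to $O(\sqrt L)$.

### 3.4 Depth separation

**Corollary.** *Suppose a non-amplifying network satisfying (A1)–(A3) has $\mathcal I(r)\ge\mu>0$. Then $L\ge c_\mu r^2$ if the graph is a mesh and the scores are smooth, and $L\ge c_\mu r^{4/3}$ if the graph is a lattice. On standard lattices, for small enough $\mu$, these orders are attained by plain averaging and by (4), respectively. A CoED network needs only $L=O(r)$.*

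The lower bounds follow by taking logarithms in Theorems 1 and 2. The upper bounds are Theorem 3 and Proposition 1 below. Since the inputs are arbitrary, the lower bounds also hold when the input includes bounded positional encodings.

| Non-amplifying aggregation on a standard lattice | Largest range at depth $L$ | Least depth for distance $r$ |
|---|---|---|
| Plain averaging | $\Theta(L^{1/2})$ | $\Theta(r^2)$ |
| Attention with smooth scores | $\Theta(L^{1/2})$ | $\Theta(r^2)$ |
| Attention with Lipschitz scores | $\Theta(L^{3/4})$ | $\Theta(r^{4/3})$ |
| Continuous edge directions | $\Theta(L)$ | $\Theta(r)$ |

## 4 Related Work

The weak influence of distant nodes is studied under the name over-squashing (Alon & Yahav, 2021). The sensitivity bounds of Topping et al. (2022) and Di Giovanni et al. (2023) multiply a power of a propagation matrix by one Lipschitz factor per layer. The stability bounds for GAT of Gany et al. (2026) also accumulate layer by layer. Such a factor can exceed one for attention even when the updates do not amplify, so these bounds do not exclude linear range. Bianchi (2026) bounds the range of positive linear filters through the spread of the underlying walk. In our setting the weights respond to the perturbation, and Theorem 3 shows that this can change the exponent. Wu et al. (2023) proved that attention oversmooths on a fixed graph as depth grows, which concerns the limiting features and not the distance that information travels.

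Direction has been built into GNNs by separating incoming and outgoing messages (Rossi et al., 2024), by learning edge angles (Pahng & Hormoz, 2025), and by computing advection velocities from features (Eliasof et al., 2024). Oscillatory models (Rusch et al., 2022) propagate waves. They generally do not satisfy (A1) with $\eta=0$.

Our methods adapt ideas from parabolic systems with quadratic gradient terms. The iterated exponential in Lemma A.2 and the Hölder estimate in Lemma B.1 are discrete counterparts of constructions of Bensoussan & Frehse (2002) and Xing & Žitković (2018), which build on Struwe (1981). The versions here allow large differences between neighbors and nonsmooth updates, and they are independent of width. Lemma B.2 uses the coupling method for gradient estimates (Cranston, 1991), and Lemma C.1 uses the argument of Khasminskii (1959). Chatterjee (2021) proved that scalar lattice updates that are smooth, monotone, symmetric and shift-equivariant have a deterministic KPZ scaling limit, and noted that nonsmooth updates can behave differently. Our networks are vector-valued and need not be monotone.

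## 5 Constructions

### 5.1 Flow from edge directions

CoED gives each edge an angle $\theta_{ij}=\pi/2-\theta_{ji}$. It uses the matrix $\mathbf P_\leftarrow=\mathbf D_\leftarrow^{-1/2}\mathbf A_\leftarrow\mathbf D_\rightarrow^{-1/2}$, where $(\mathbf A_\leftarrow)_{ij}=\cos\theta_{ij}$ on edges and the diagonal matrices hold the row and column sums of $\mathbf A_\leftarrow$.

**Proposition 1.** *On a standard lattice, fix $\theta_0\in[0,\pi/4)$. Set $\theta_{ij}=\theta_0$ when $\chi(j)=\chi(i)+1$, and $\theta_{ij}=\pi/4$ when $\chi(j)=\chi(i)$. There is $\nu>0$ such that the scalar network $\mathbf F^{(l)}=\mathbf P_\leftarrow\mathbf F^{(l-1)}$, with inputs in $[0,1]$, has $\mathcal I(\nu L/2)\ge1-4/(\nu^2L)$. Plain averaging has $\mathcal I(\sqrt L)\ge c$ for large $L$.*

**Proof.** All row and column sums of $\mathbf A_\leftarrow$ are equal, so $\mathbf P_\leftarrow$ is stochastic. Along its walk, $\chi$ has independent increments of mean $\nu>0$ and variance at most one. Compare the zero input with the indicator of $\{\chi\ge\nu L/2\}$, and apply Chebyshev's inequality to the walk from the origin. For plain averaging, use $\{\chi\ge\sqrt L\}$ and the central limit theorem. ∎

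### 5.2 Flow from gain

**Proposition 2.** *On a standard lattice, for every $\eta\in(0,1]$, there is a one-head network satisfying (A1)–(A3), with smooth scores, $\tau=1$ and an absolute constant $\beta$, such that $\mathcal I(c\sqrt\eta\,L)\ge1/4$ whenever $L\ge C/\eta$.*

**Proof.** Let $\varepsilon=\sqrt\eta$. Use features $(x,y)$ in the unit ball of $\mathbb C\times\mathbb R$ and the score $\operatorname{Im}(\overline{x_i}x_j)$. Start from $x_j=\frac12e^{\mathrm i\varepsilon\chi(j)}$ and $y_j\in[0,\frac12]$.

The total attention on offset $k\in\{-1,0,1\}$ is $\alpha_k\propto p_k e^{k\sin(\varepsilon)/4}$. Aggregation multiplies $x$ by $z=\sum_k\alpha_ke^{\mathrm ik\varepsilon}$, and $|z|\ge\cos\varepsilon\ge1/(1+\eta)$. Let the update divide $x$ by $z$ and then project onto the unit ball. Its gain is at most $1+\eta$.

On these inputs the projection is inactive and $x$ never changes. Hence $y$ is averaged along a walk with drift $\nu=\alpha_1-\alpha_{-1}\ge c\varepsilon$. Conclude as in Proposition 1. ∎

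### 5.3 Flow from reservoirs

Outside meshes, parts of the graph can keep supplying the differences that attention uses up.

**Proposition 3.** *There is a bounded-degree graph with $V(i,\rho)=O(\rho^4)$ on which a fixed scalar non-amplifying layer with a smooth score, repeated $L\ge2$ times, has $\mathcal I(\lfloor L/2\rfloor)\ge4/5$.*

**Proof.** Join each node of the path $\mathbb Z$ to the origins of two private copies of $\mathbb Z^3$. Fill one copy with $+1$ and the other with $-1$. Take $\phi(\mathbf f,\mathbf m)=\mathbf m$ and a small $\xi>0$. Choose a smooth score whose exponential takes the following values whenever both arguments are within $1/10$ of the listed numbers.

| Receiver \ Sender | $-1$ | $-1/2$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|---|---|
| $-1$ | $1$ | $\xi$ | $\xi$ | $\xi$ | $\xi$ |
| $-1/2$ | $3$ | $\xi$ | $\xi$ | $4$ | $1$ |
| $0$ or $1/2$ | $1$ | $\xi$ | $\xi$ | $\xi$ | $3$ |
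| $1$ | $\xi$ | $\xi$ | $\xi$ | $\xi$ | $1$ |

In one input, all path nodes have value $-1/2$. In the other, a single path node is changed to $1/2$.

We check by induction that all features stay within $O(\xi)$ of listed values, uniformly in depth. Each copy of $\mathbb Z^3$ performs plain averaging, with an error of at most $2\xi$ per layer at its origin. The walk on $\mathbb Z^3$ is transient, so the accumulated error is $O(\xi)$.

A path node near $0$ or $1/2$ is reset by its two reservoirs to $1/2+O(\xi)$. A path node near $-1/2$ is reset to $-1/2+O(\xi)$, unless it has a neighbor near $1/2$. It has at most one such neighbor, and in that case it moves to $O(\xi)$. Errors do not accumulate, because only this last transition depends on another path node with non-negligible weight, and that node has just been reset.

For small $\xi$ all errors are below $1/10$. The value $1/2$ then advances one node every two layers. ∎

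## 6 Conclusion

On standard lattices, with bounded inputs, a fixed number of heads and uniformly regular scores, non-amplifying attention cannot reproduce the flow created by edge directions. Its largest range has order $L^{1/2}$ for smooth scores and $L^{3/4}$ for Lipschitz scores.

The results are asymptotic in depth. Our constants grow very quickly with $\beta$ and $H$, so they give little information about shallow networks or nearly hard attention. The constructions use chosen weights and inputs and make no claim about training. Scores that read edge features, or positional encodings supplied afresh at each layer, lie outside our assumptions, since they can encode edge directions directly. We have not determined the best exponent for Lipschitz scores on general meshes, or whether the speed bound $O(\eta^{1/4})$ that Theorem 2 gives on lattices is sharp.

## A The steering budget of attention

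We assume $\eta=0$ until Section C.3, and write $f_i^l$ for $\mathbf f_i^{(l)}$. By appending layers with zero scores and $\phi(x,y)=(1-\tau)x+\tau y$, we may assume that features are defined for all $l\ge0$.

For a family $x=(x_j)_{j\in\mathcal N[i]}$, let $\bar x$ be its uniform mean, $m(x)$ the message it produces at $i$, and $\operatorname{osc}x=\max_{j,k}|x_j-x_k|$. Define
$$
\Gamma^l(i)=\max_{j,k\in\mathcal N[i]}|f_j^l-f_k^l|^2\le4H,\qquad S(i,l,k)=\sum_{n=1}^k(\mathbf P^{n-1}\Gamma^{l-n})(i).
$$
This appendix uses only the degree bound on the graph.

### A.1 Estimates for one layer

**Lemma A.1.** *Let $x,y$ be two families in $\mathcal B^{(l-1)}$ indexed by $\mathcal N[i]$. Put $\delta=x-y$, $g=\operatorname{osc}x+\operatorname{osc}y$ and $e=m(x)-m(y)-\bar\delta$.*

*(a) Every attention weight computed from $x$ is at least $c$ and differs from $1/|\mathcal N[i]|$ by at most $C\operatorname{osc}x$. Moreover, $|m(x)-\bar x|\le C(\operatorname{osc}x)^2$.*

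*(b) $|e|\le Cg\max_j|\delta_j|$.*

*(c) If the scores are smooth, then $|e|\le Cg\operatorname{osc}\delta+Cg^2|\bar\delta|$.*

**Proof.** Work in one head and let $n=|\mathcal N[i]|$. The logits differ from one another by at most $\beta\operatorname{osc}x\le C$, and softmax is a Lipschitz function of the logit differences. This gives the bounds on the weights. The identity $m(x)-\bar x=\sum_j(\alpha_j(x)-1/n)(x_j-x_i)$ completes (a).

Next,
$$
e=\sum_j\big(\alpha_j(x)-1/n\big)(\delta_j-\delta_i)+\sum_j\big(\alpha_j(x)-\alpha_j(y)\big)(y_j-y_i).
$$
Therefore $|e|\le Cg\operatorname{osc}\delta+Cg\max_j|\Delta_j|$, where
$$
\Delta_j=[s(x_i,x_j)-s(x_i,x_i)]-[s(y_i,y_j)-s(y_i,y_i)].
$$
For Lipschitz scores, $|\Delta_j|\le C\max_k|\delta_k|$, which proves (b).

For smooth scores, write the first bracket as $\int_0^1\nabla_2s(x_i,x_i+t(x_j-x_i))\cdot(x_j-x_i)\,dt$, and the second likewise. Subtracting gives $|\Delta_j|\le C\operatorname{osc}\delta+Cg\max_k|\delta_k|$. Since $\max_k|\delta_k|\le|\bar\delta|+\operatorname{osc}\delta$ and $g\le C$, (c) follows. ∎

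### A.2 Comparison with the undirected walk

**Lemma A.2.** *Let $1\le k\le l$ and $z\in\mathcal B^{(l-k)}$. Set $z^{l-k}=z$ and $z^n=\phi^{(n)}(z^{n-1},z^{n-1})$ for $n>l-k$. Then, for every node $i$,*
$$
|f_i^l-z^l|^2+S(i,l,k)\le C\sum_j(\mathbf P^k)_{ij}\,|f_j^{l-k}-z|^2. \tag{5}
$$

**Proof.** Fix a node $i$ and a layer $n>l-k$. For $j\in\mathcal N[i]$, put $w_h(j)=|f_{j,h}^{n-1}-z_h^{n-1}|^2\in[0,4]$. Let $\gamma_h$ be the squared oscillation of head $h$ on $\mathcal N[i]$ at layer $n-1$. Write $\gamma_{>r}=\sum_{h>r}\gamma_h$ and $\gamma=\gamma_{>0}$, so that $\Gamma^{n-1}(i)\le\gamma\le4H$.

Define probability vectors on $\mathcal N[i]$ by
$$
q_0(j)=\mathbf P_{ij},\qquad q_h(j)=(1-\tau)\mathbf 1_{j=i}+\tau\alpha_{ij,h}.
$$
We write $qF$ for the mean of $F$ under $q$. By Lemma A.1(a), all entries of these vectors are at least $c$, and any two vectors differ by at most $C\sqrt\gamma$. Bounding relative entropy by the $\chi^2$ divergence gives a constant $\kappa$ with
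$$
\mathrm{KL}(q_h\,\|\,q_{h'})\le\kappa\gamma\qquad(0\le h,h'\le H). \tag{6}
$$
The variance of head $h$ under its attention weights is at least $c\gamma_h$. Hence, for a constant $c_0>0$,
$$
b_h:=(1-\tau)w_h(i)+\tau|m_{i,h}-z_h^{n-1}|^2\le q_hw_h-c_0\gamma_h. \tag{7}
$$

We construct constants $K_r\ge1$ and smooth, convex, nondecreasing functions $\Psi_r$ of the first $r$ coordinates, with $\Psi_r(0)=0$, such that
$$
\Psi_r(b)+\gamma\le q\Psi_r(w)+K_r\gamma_{>r}\qquad\text{for every }q\in\{q_0,\dots,q_H\}. \tag{8}
$$
They will depend only on $c_0$, $\kappa$ and $H$. Start with $\Psi_0=0$ and $K_0=1$.

Given $\Psi_{r-1}$, let $F(w)=\Psi_{r-1}(w)+K_{r-1}w_r/c_0$. Apply (8) at stage $r-1$ with $q=q_r$, and add $K_{r-1}/c_0$ times (7) for $h=r$. The terms in $\gamma_r$ cancel, leaving
$$
F(b)+\gamma\le q_rF(w)+K_{r-1}\gamma_{>r}.
$$
Put $A=\kappa+1$. Jensen's inequality gives $q_r(AF)\le\log qe^{AF}+\mathrm{KL}(q_r\|q)$. With (6), this yields
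$$
e^{AF(b)}e^{\gamma}\le\big(qe^{AF(w)}\big)e^{AK_{r-1}\gamma_{>r}}.
$$
The left side is at least $e^{AF(b)}+\gamma$, because $F\ge0$. The right side is at most $qe^{AF(w)}+K_r\gamma_{>r}$ for a suitable $K_r$, because $w$ and $\gamma$ are bounded. So (8) holds with $\Psi_r=e^{AF}-1$.

Since $\Psi_r\ge F$ at each stage and $\Psi_H$ is smooth, we have $c\sum_hw_h\le\Psi_H(w)\le C\sum_hw_h$ on $[0,4]^H$. The argument applies to every ordering of the heads. Let $\Phi$ be the average of $\Psi_H$ over all permutations of its coordinates. Then $\Phi$ is symmetric, convex and nondecreasing, obeys the same two bounds, and satisfies $\Phi(b)+\gamma\le q_0\Phi(w)$.

By (A1) and Jensen's inequality, $|f_{i,h}^n-z_h^n|^2\le(\mathbf Mb)_h$. A doubly stochastic matrix is an average of permutation matrices, so $\Phi(\mathbf Mb)\le\Phi(b)$. Therefore $U^n(i)=\Phi\big((|f_{i,h}^n-z_h^n|^2)_h\big)$ satisfies
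$$
U^n+\Gamma^{n-1}\le\mathbf PU^{n-1}.
$$
Iterating gives $U^l(i)+S(i,l,k)\le(\mathbf P^kU^{l-k})(i)$, which implies (5). ∎

## B Features become locally constant

### B.1 A Hölder estimate on meshes

For $k\ge1$, define
$$
\Omega(l,k)=\sup\big\{|f_i^n-f_j^n|^2:\ n\ge l,\ d(i,j)^2\le k\big\}.
$$

**Lemma B.1.** *On a mesh there is a constant $a\in(0,1]$ such that $\Omega(l,k)\le C(k/l)^a$ for all $k,l\ge1$, and $S(i,l,k)\le C(k/l)^a$ for $1\le k\le l/2$.*

**Proof.** Fix integers $l\ge0$ and $k\ge1$, and write $\Omega=\Omega(l,k)$. Cutting a shortest path into pieces of length $\lfloor\sqrt k\rfloor$ gives
$$
|f_i^n-f_j^n|^2\le\big(1+2d(i,j)/\sqrt k\big)^2\,\Omega\qquad(n\ge l). \tag{9}
$$
For $n\ge l+k$, apply (5) at layer $n$ with $z=f_i^{n-k}$. By (9) and (3),
$$
S(i,n,k)\le C\,\Omega(l,k). \tag{10}
$$

We claim that there is a constant integer $Q\ge16$ such that
$$
\Omega(l+k,k/Q)\le\tfrac12\Omega(l,k)\qquad(k\ge Q). \tag{11}
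$$
Fix $i$ and $n\ge l+k$, and put $E_t=(\mathbf P^{t-1}\Gamma^{n-t})(i)$. By (10), $\sum_{t\le k}E_t\le C\Omega$. The sum of $1/t$ over integers in $[k/\sqrt Q,k]$ is at least $\frac14\log Q$. Hence some $t$ in this interval satisfies
$$
tE_t\le C\Omega/\log Q.
$$

Let $\Lambda\ge2$, let $B=B(i,\Lambda\sqrt t)$, and let $z\in\mathcal B^{(n-t)}$ be the mean of $f^{n-t}$ on $B$. Since $t\ge\sqrt Q$, we have $2\Lambda\sqrt t\le t-1$ once $Q$ is large in terms of $\Lambda$. The lower bound in (2) then gives $(\mathbf P^{t-1})_{ij}\ge c_\Lambda/V(i,\sqrt t)$ on $B(i,2\Lambda\sqrt t)$. Summing the Poincaré inequality over feature coordinates, we get
$$
\sum_{j\in B}|f_j^{n-t}-z|^2\le C_\Lambda\,tE_t\,V(i,\sqrt t).
$$
For $j\notin B$, inequality (9) gives $|f_j^{n-t}-z|^2\le C\Omega\,d(i,j)^2/t$.

Now let $d(i,i')\le\sqrt t$. By (2) and doubling, $(\mathbf P^t)_{i'j}\le C/V(i,\sqrt t)$ for every $j$. For $j\notin B$ we also have $d(i',j)\ge d(i,j)/2\ge\Lambda\sqrt t/2$. Use the first fact inside $B$ and (3) outside $B$. Then (5) yields
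$$
|f_{i'}^n-z^n|^2\le\big(C_\Lambda/\log Q+Ce^{-c\Lambda^2}\big)\Omega.
$$
Choose $\Lambda$ and then $Q$ so that the right side is at most $\Omega/8$. Applying this to both $i'$ and $i$ gives $|f_i^n-f_{i'}^n|^2\le\Omega/2$. Since $t\ge k/Q$, this proves (11).

Start from $\Omega(0,Q^m)\le4H$ and iterate (11). The shifts in layer sum to at most $2Q^m$, so
$$
\Omega(2Q^m,Q^{m'})\le4H\,2^{m'-m}\qquad(0\le m'\le m).
$$
Monotonicity of $\Omega$ and the bound $\Omega\le4H$ give the first assertion with $a=\log2/\log Q$. The second follows from (10), which gives $S(i,l,k)\le C\Omega(l-k,k)$. ∎

### B.2 A gradient estimate on lattices

Let $G_l=\sup_{n\ge l}\sup_i\sqrt{\Gamma^n(i)}$. This sequence is nonincreasing, and Lemma B.1 gives $G_l\le Cl^{-a/2}$ on every mesh.

**Lemma B.2.** *On a lattice, $G_l\le C/\sqrt l$ for all $l\ge1$.*

**Proof.** Fix a generator $e$ and let $\omega_n(k)=\sup_i|f_i^n-f_{i+ke}^n|$, so that $\omega_n(0)=0$. Since $\mathbf M$ has operator norm one, (A1) implies
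$$
|\phi(x,y)-\phi(x',y')|\le(1-\tau)|x-x'|+\tau|y-y'|. \tag{12}
$$
For $n\ge l$, each message computed from $f^n$ is within $CG_l^2$ of the uniform neighborhood mean, by Lemma A.1(a).

To compare the means at $i$ and $j=i+ke$, pair $i$ with $j+e$, pair $i+e$ with $j$, and pair $i+e'$ with $j+e'$ for every other generator $e'$. With $b=\tau/|\mathcal N[i]|$, we obtain for $k\ge1$
$$
\omega_{n+1}(k)\le(1-2b)\omega_n(k)+b\,\omega_n(k+1)+b\,\omega_n(k-1)+CG_l^2. \tag{13}
$$

Let $Y$ be the walk on the integers that starts at $1$ and moves by $\pm1$ with probability $b$ each. For an integer $N\ge1$, let $T$ be the minimum of $N^2$ and the hitting time of $\{0,N\}$. The gambler's ruin formulas and Markov's inequality give $\mathbb ET\le CN$ and $\Pr(Y_T\ne0)\le C/N$.

For $n\ge l+N^2$, iterating (13) up to time $T$ gives
$$
\omega_n(1)\le\mathbb E\,\omega_{n-T}(Y_T)+CG_l^2\,\mathbb ET\le C\sqrt{\Omega(l,N^2)}/N+CNG_l^2.
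$$
Take the maximum over generators and use Lemma B.1. For a constant $C_1$,
$$
G_{l+N^2}\le C_1\Big[\frac1N\Big(\frac N{\sqrt l}\Big)^a+NG_l^2\Big]. \tag{14}
$$

Put $\varepsilon=1/(16C_1)$ and $x_l=G_l\sqrt l$. For $l$ above a constant we have $G_l\le\varepsilon$. Suppose also that $x_l$ exceeds a large constant $x_*$, and take $N=\lceil\varepsilon/G_l\rceil\le2\varepsilon/G_l$. Then $N^2\le l$, and (14) gives
$$
G_{2l}\le\Big[\frac{C_1}{\varepsilon}\Big(\frac{2\varepsilon}{x_*}\Big)^a+\frac18\Big]G_l\le\frac14G_l,
$$
so $x_{2l}\le x_l$. If instead $x_l\le x_*$, then $x_{2l}\le\sqrt2x_*$ by monotonicity of $G$. Thus $x_l$ is bounded along powers of two, and hence for all $l$. ∎

## C Upper bounds on the influence

Run the network on two inputs that agree at all nodes at distance less than $r$ from $i$. Let $\delta^l=f^l-\tilde f^l$ and $\Xi^l=\Gamma^l+\tilde\Gamma^l$, where tildes refer to the second run.

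### C.1 Smooth scores without gain

**Lemma C.1.** *On a mesh with smooth scores, there is a constant $K$ such that, for all $l\ge1$ and $l'=\lfloor l/2\rfloor$, we have pointwise*
$$
|\delta^l|^4\le K\,\mathbf P^{l-l'}|\delta^{l'}|^4.
$$

**Proof.** Consider one node and one layer, in the notation of Lemma A.1. Let $E$ be the uniform mean of $|\delta_j|^2$ over the neighborhood. The variance identity gives $|\bar\delta|^2\le E-c(\operatorname{osc}\delta)^2$. With the same $c$, Lemma A.1(c) and Young's inequality give
$$
2|\bar\delta||e|\le c(\operatorname{osc}\delta)^2+Cg^2E.
$$
Lemma A.1(b) gives $|e|^2\le Cg^2E$. Adding the three estimates, $|\bar\delta+e|^2\le(1+Cg^2)E$. Square (12), use Jensen's inequality, and note that $g^2\le2\Xi^{l-1}$. This gives
$$
|\delta^l|^2\le(1+C\Xi^{l-1})\,\mathbf P|\delta^{l-1}|^2. \tag{15}
$$

Since $\Xi$ is bounded, $(1+C\Xi)^2\le1+A\Xi$ for a constant $A$. Let $X$ be the $\mathbf P$-walk from $j$. Iterating (15) for $k$ steps and applying Cauchy–Schwarz gives
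$$
|\delta_j^l|^4\le Z(j,l,k)\,(\mathbf P^k|\delta^{l-k}|^4)(j),\qquad
Z(j,l,k)=\mathbb E\prod_{n=1}^k\big(1+A\,\Xi^{l-n}(X_{n-1})\big). \tag{16}
$$

By Lemma B.1, there is a constant $\vartheta\in(0,\frac12]$ such that $A(S+\tilde S)(j,l,k)\le\frac12$ whenever $k\le\vartheta l$. We show by induction on $k$ that $Z\le2$ in this range. For $k=0$ we have $Z=1$. For $k\ge1$, use the identity
$$
\prod_{n=1}^k(1+y_n)=1+\sum_{n=1}^ky_n\prod_{n'>n}(1+y_{n'}).
$$
Given the walk up to time $n$, the last product has mean $Z(X_n,l-n,k-n)$. This is at most $2$, because $k-n\le\vartheta(l-n)$. Hence $Z\le1+2A(S+\tilde S)\le2$.

Also $Z(j,l,1)\le C$ for every $l$. Descend from layer $l$ to layer $l'$ by steps of length $\max(1,\lfloor\vartheta n\rfloor)$, where $n$ is the current layer, shortening the last step if needed. At most $4/\vartheta+1$ steps are used. Composing (16) over them proves the lemma. ∎

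**Proof of Theorem 1 for $\eta=0$.** We may assume $r^2\ge L$, since the influence is bounded. Set
$$
l_n=\lfloor L/2^n\rfloor,\qquad\rho_n=r(1-0.9^n),\qquad Y_n=\max_{d(i,j)\le\rho_n}|\delta_j^{l_n}|^4.
$$
When $l_n=0$ we have $Y_n=0$, because $\rho_n<r$. Otherwise Lemma C.1 and (3) give
$$
Y_n\le KY_{n+1}+CK\exp\big(-c(\rho_{n+1}-\rho_n)^2/l_n\big)\le KY_{n+1}+CK\exp\big(-c\,1.62^nr^2/L\big).
$$
Since $1.62^nr^2/L\ge r^2/L+1.62^n-1$, we conclude that
$$
|\delta_i^L|^4=Y_0\le Ce^{-cr^2/L}\sum_{n\ge0}K^{n+1}e^{-c(1.62^n-1)}\le Ce^{-cr^2/L}.
$$
Taking fourth roots finishes the proof. ∎

### C.2 Lipschitz scores without gain

**Proof of Theorem 2 for $\eta=0$.** Lemma A.1(b) and (12) give
$$
|\delta^l|\le\big(1+C\sqrt{\Xi^{l-1}}\big)\,\mathbf P|\delta^{l-1}|. \tag{17}
$$
By Lemma B.1 and boundedness, $\sqrt{\Xi^{l-1}}\le Cl^{-a/2}$. On a lattice, Lemma B.2 gives this with $a=1$. Hence $|\delta^L|\le\exp(CL^{1-a/2})\,\mathbf P^L|\delta^0|$, and (3) finishes the proof. ∎

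### C.3 Networks with gain

Let $0<\eta\le1$ and $T=\lfloor1/\eta\rfloor$. By (A2), any block of consecutive layers is again a network satisfying our assumptions. In a block of at most $2T$ layers, divide the features after its $n$th layer by $(1+\eta)^n\le e^2$. The rescaled block is non-amplifying, and its score constant is at most $e^4\beta$. All the preceding estimates therefore hold on such blocks, with new constants. This proves both theorems for $L\le2T$, so assume $L>2T$.

**Proof of Theorem 1.** For $t\ge T$, apply Lemma C.1 to the block from layer $t-T$ to layer $t+T$. It gives $|\delta^{t+T}|^4\le K\mathbf P^T|\delta^t|^4$. Write $L=L_0+nT$ with $T\le L_0<2T$, so that $n\le2\eta L$. Then
$$
|\delta^L|^4\le K^n\,\mathbf P^{nT}|\delta^{L_0}|^4.
$$
On $B(i,r/2)$, the case already proved gives $|\delta^{L_0}|^4\le Ce^{-cr^2/L}$. By (3), the walk from $i$ ends outside this ball with probability at most $Ce^{-cr^2/L}$. Hence $|\delta_i^L|^4\le CK^ne^{-cr^2/L}$. ∎

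**Proof of Theorem 2.** Apply Lemma B.1, or Lemma B.2 on a lattice, to the $\min(l,T)$ layers ending at layer $l$. This gives $\sqrt{\Xi^l}\le C\min(l,T)^{-a/2}$ for $l\ge1$. Inequality (17) now holds with an extra factor $1+\eta\le\exp(\eta^{a/2})$. Multiplying over layers,
$$
|\delta^L|\le\exp\big(CL^{1-a/2}+C\eta^{a/2}L\big)\,\mathbf P^L|\delta^0|,
$$
and (3) gives the theorem. ∎

## D A GAT with range of order $L^{3/4}$

We prove Theorem 3. Constants here depend only on the lattice and $\lambda$. All inputs will depend only on $\chi$, so we index features by $j=\chi(i)\in\mathbb Z$. They will lie in $[0,1/10]$, an interval that the network preserves.

### D.1 The derivative of a layer

For $y=(y_{-1},y_0,y_1)$ and a threshold $b$, let
$$
F(y;b)=\sum_k\alpha_ky_k,\qquad\alpha_k\propto p_ke^{\psi(y_k-b)}.
$$
The network (4) is then
$$
u_j^l=F\big((u^{l-1}_{j+k})_k;\,u_j^{l-1}\big),\qquad v_j^l=F\big((v^{l-1}_{j+k})_k;\,u_j^{l-1}\big).
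$$
Set $\psi'(0)=1$ and $\psi'_k=\psi'(y_k-b)$. Along a line segment in $(y,b)$, each $y_k-b$ either vanishes identically or vanishes at most once. So, except at finitely many points of the segment,
$$
\dot F=\sum_kq_k\dot y_k-\zeta\dot b,\qquad q_k=\alpha_k\big(1+\psi'_k\,(y_k-F)\big), \tag{18}
$$
where
$$
\zeta=\sum_kq_k-1=\sum_{k<k'}\alpha_k\alpha_{k'}(\psi'_k-\psi'_{k'})(y_k-y_{k'}). \tag{19}
$$
Every term of the last sum is nonnegative, because $\psi'$ is nondecreasing. If $\operatorname{osc}y\le1/10$, then
$$
q_k\ge0.81p_k,\qquad0\le\zeta\le\operatorname{osc}y,\qquad|q_k-p_k|\le C\operatorname{osc}y. \tag{20}
$$
The segments below join neighborhood triples of $u^{l-1}$ or $v^{l-1}$. On them, Lemma B.2 gives $\operatorname{osc}y\le Cl^{-1/2}$, with $C$ independent of the input.

Call a probability vector $\rho$ on $\{-1,0,1\}$ **nearly unbiased at layer $l$** if $\rho_k\ge c$ and $|\rho_k-p_k|\le Cl^{-1/2}$ for all $k$. We obtain two recursions with such coefficients.

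First, let $D_j^l=u_{j+1}^l-u_j^l$. Integrate (18) between the arguments of $F$ at $j$ and at $j+1$. This gives
$$
D_j^l=\sum_k\rho_kD_{j+k}^{l-1}, \tag{21}
$$
where $\rho_k$ is the average of $q_k-\zeta\mathbf 1_{k=0}$ along the segment. This vector sums to one by (19). It is nearly unbiased by (20) and $p_0\ge1/3$.

Second, let $\delta=v-u$. Integrate (18) along $y_k=u_{j+k}^{l-1}+t\delta_{j+k}^{l-1}$, $0\le t\le1$, with $b=u_j^{l-1}$ fixed. Using bars for averages over $t$, we get
$$
\delta_j^l=(1+\bar\zeta)\,z_j^l,\qquad z_j^l=\sum_k\rho'_k\delta_{j+k}^{l-1},\qquad\rho'_k=\frac{\bar q_k}{1+\bar\zeta}. \tag{22}
$$
Here $\rho'$ is nearly unbiased and $\bar\zeta\ge0$.

For a fixed input, the vectors $\rho$ and $\rho'$ are deterministic functions of $(j,l)$. Each family defines a random walk that runs backward through the layers. Over at most $L$ layers, the total drift of such a walk is at most $C_0\sqrt L$, with $C_0$ independent of the input. Its martingale part has variance at most $L$. Put
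$$
R=\lceil(C_0+2)\sqrt L\,\rceil+1.
$$
By Kolmogorov's maximal inequality, either walk stays within distance $R-1$ of its starting point with probability at least $3/4$.

### D.2 Proof of Theorem 3

Let $\varepsilon=1/(80R)$, which has order $L^{-1/2}$. Let $r=\lceil c_2L^{3/4}\rceil$, with $c_2>0$ chosen below. Take $L$ large, so that in particular $r\ge R$. Both inputs have the ramp
$$
u_j^0=\varepsilon\min\big(\max(j+2R,0),\,4R\big)\in[0,1/20].
$$
The first input has $v^0=u^0$, and the second has $v_j^0=u_j^0+\frac1{20}\mathbf 1_{j\ge r}$. They agree at all nodes at distance less than $r$ from the origin.

The feature $u$ evolves identically in the two runs, and $v=u$ throughout the first run. So the outputs at the origin differ by $\delta_0^L$, where $\delta=v-u$ is computed in the second run. By (22), $\delta\ge0$.

**Step 1: the ramp survives.** Initially $D_j^0=\varepsilon$ for $-2R\le j<2R$, and $D_j^0=0$ elsewhere. By (21) and the choice of $R$,
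$$
D_j^l\ge\varepsilon/2\qquad(-R-1\le j\le R,\ \ 0\le l\le L).
$$

**Step 2: the kink amplifies.** Let $|j|\le R$ and consider the segment used in (22). By Step 1, $y_1\ge b+\varepsilon/2$ along all of it. Also $y_{-1}<b$ whenever $t\,\delta_{j-1}^{l-1}<\varepsilon/2$. For these $t$, (19) gives
$$
\zeta\ge\alpha_{-1}\alpha_1(1-\lambda)\varepsilon/2\ge c\varepsilon.
$$
Since $\delta_{j-1}^{l-1}\le Cz_j^l$, we have $\bar\zeta\ge c\varepsilon\min(1,\varepsilon/z_j^l)$ when $z_j^l>0$. Hence, for a constant $c_1>0$,
$$
\delta_j^l\ge z_j^l+c_1\varepsilon\min(z_j^l,\varepsilon)\qquad(|j|\le R,\ \ 1\le l\le L). \tag{23}
$$

**Step 3: a weak signal reaches the ramp.** Let $T=\lfloor L/3\rfloor$ and $|j|\le R$. Let $\mathbb P$ be the law of the $\rho'$-walk started at $j$ in layer $T$. Let $E$ be the event that it ends in $[r,\infty)$ at layer $0$. By (22), $\delta_j^T\ge\mathbb P(E)/20$.

Let $\mathbb Q$ be the law of the walk from $j$ with independent steps of law $(p_{-1}-\nu,\,p_0,\,p_1+\nu)$, where $\nu=2r/T$. This is a probability vector for large $L$. The displacement under $\mathbb Q$ has mean $4r$ and variance at most $T$, and a displacement of at least $2r$ implies $E$. So $\mathbb Q(E)\ge1/2$ by Chebyshev's inequality.

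The chain rule for relative entropy and the $\chi^2$ bound give
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C\sum_{l=1}^T(\nu^2+1/l)\le C(r^2/L+\log L).
$$
By the data-processing inequality, $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Therefore, with $C$ independent of $c_2$,
$$
\delta_j^T\ge A_T:=\exp\big(-C(r^2/L+\log L)\big)\qquad(|j|\le R).
$$

**Step 4: the signal grows to constant size.** For $l\ge T$, define
$$
A_{l+1}=A_l+c_1\varepsilon\min(A_l,\varepsilon).
$$
Let $h_j^l$ be the probability that the $\rho'$-walk started at $j$ in layer $l$ lies in $[-R,R]$ at every layer from $l$ down to $T$.

We claim that $\delta_j^l\ge A_lh_j^l$ for $T\le l\le L$. Step 3 gives this for $l=T$, and it is trivial for $|j|>R$. For $|j|\le R$, the induction hypothesis gives $z_j^{l+1}\ge A_lh_j^{l+1}$. The claim then follows from (23), because $\min(Ah,\varepsilon)\ge h\min(A,\varepsilon)$ for $h\in[0,1]$.

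Until it reaches $\varepsilon$, the sequence $A_l$ grows by the factor $1+c_1\varepsilon$ per layer, and $(1+c_1\varepsilon)^T\ge e^{c\sqrt L}$. Also $r^2/L\le2c_2^2\sqrt L$ for large $L$. A sufficiently small constant $c_2$ therefore ensures $A_{2T}\ge\varepsilon$ for all large $L$.

Each of the remaining $L-2T\ge L/3$ layers adds $c_1\varepsilon^2$ to $A_l$. Finally, $h_0^L\ge3/4$ by the choice of $R$. Thus
$$
\mathcal I(c_2L^{3/4})\ge\delta_0^L\ge\tfrac14c_1\varepsilon^2L\ge c.
$$
Since $\mathcal I$ is nonincreasing, taking the smaller of the two constants proves Theorem 3. ∎
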